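\documentclass{autart}
\usepackage{amsmath,amssymb}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\osLip}{\mathsf{osLip}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}
\begin{frontmatter}

\title{Optimal Accuracy of Contractivity-Preserving Runge--Kutta Dynamics in $\ell_p$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Euclidean norm, there are Runge--Kutta methods of every order that preserve contractivity for all step sizes. In the $\ell_\infty$-norm, only first-order methods do. We determine, up to constant factors, the best accuracy of contractivity-preserving Runge--Kutta methods in every $\ell_p$-norm with $p\neq2$. Accuracy is measured by the worst-case error after unit time, as a function of the total number $s$ of stages. The worst case ranges over all dimensions, all time-varying contracting systems with no bound on the Lipschitz constant, and all solutions whose first $m\ge3$ derivatives are bounded by one. Let $q=\min\{p,p/(p-1)\}$. For weakly contracting systems, the optimal error is of order $s^{-q}$. For a fixed contractivity rate in $(0,1]$, it is of order $s^{-mq/(q+1)}$; this is attained by strongly contracting dynamics and cannot be improved by giving up contractivity. The optimal methods are implicit. For $1<p<\infty$, they rest on a new inequality showing that a difference operator of fractional order $q+1>2$ dissipates the $\ell_p$-norm. The lower bounds come from planar subspaces and quotients of $\ell_p$.
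\end{abstract}

\end{frontmatter}

\section{Introduction}

\emph{Problem Description and Motivation:}
A contracting system forgets its initial condition at a guaranteed rate, and one would like its discretization to do the same. Kawano and Bullo~\cite{KB} ask when a multi-stage Runge--Kutta method has this property, and they give sufficient conditions for the $\ell_1$-, $\ell_2$-, and $\ell_\infty$-norms. Their results display a gap between these norms. In $\ell_2$, methods of any order qualify at every step size. In $\ell_1$ and $\ell_\infty$, the step size is restricted by a Lipschitz constant, and among their examples only the implicit Euler method escapes this restriction.

This gap raises a design question. Given a norm and a budget of stages, how accurate can a contracting discretization be when the system is arbitrarily stiff? How does the answer change as the norm moves from $\ell_1$ through $\ell_2$ to $\ell_\infty$, and how much is gained when contractivity is strong rather than weak? We answer these questions for all non-Euclidean $\ell_p$-norms.

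\emph{Literature Review:}
The Euclidean case is classical. Algebraically stable methods preserve weak contractivity~\cite{BB}, and the theory of B-convergence provides error bounds of every order that depend on the smoothness of the solution but not on stiffness; see~\cite{FSU} and~\cite[Section IV.15]{HW}.

For arbitrary norms, and already for $\ell_\infty$, Spijker~\cite{Sp} proved that contractivity for all step sizes forces classical order at most one. Kraaijevanger~\cite{Kr} characterized the methods that are contractive in all norms, either unconditionally or under a step size restriction tied to the forward Euler method. It was recently proved that, for $s$-stage methods of order at least two, the admissible step is at most $2s$ times that of forward Euler~\cite{GG,YZW}. Contraction estimates for Euler steps in general norms are given in~\cite{DJPB}. To our knowledge, for $p\ne2$, no contractivity-preserving Runge--Kutta scheme was known to converge faster than $1/s$ uniformly in stiffness and dimension.

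There is a known obstacle to improving on this. The implicit Euler method owes its contractivity to a second-order numerical viscosity, and differential operators of order higher than two do not generate contraction semigroups on $L^p$ for finite $p\neq2$~\cite{LM}. We use a nonlocal viscosity of fractional order instead. Several other ingredients are borrowed: defect correction by an interpolating polynomial~\cite{FHL}, the combination of a change of variable with a Toeplitz integration matrix as in sinc methods~\cite{St}, the representation of subspaces of $L^q$ by the cosine transform~\cite{Ko}, test equations of Prothero--Robinson type~\cite{PR}, and the device of hiding perturbations between sample points~\cite{TWW}.

\emph{Contributions:}
Let $p\in[1,\infty]$, $p\ne2$, and let $q$ be the smaller of $p$ and its conjugate exponent. Consider systems with contractivity rate $\lambda\in[0,1]$ and solutions with $m\ge3$ bounded derivatives. Our main result, Theorem~\ref{thm:main}, states that the smallest worst-case error of a contractivity-preserving Runge--Kutta discretization using $s$ stages on the unit interval is, up to factors depending only on $p$ and $m$,
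\begin{align}\label{eq:law}
 \mathcal E(s,\lambda):=s^{-q}\,(1+\lambda s^q)^{1-\frac{m}{q+1}}.
\end{align}

First, for weak contractivity the optimal convergence rate is exactly $q$. Thus the first-order barrier of $\ell_\infty$ becomes a fractional barrier in $\ell_p$. The rate refers to the total number of stages, and not to the classical order of a fixed tableau. The methods attaining it are well-defined and preserve both weak and strong contractivity at every step size.

Second, strong contractivity removes the barrier. For fixed $\lambda>0$, the optimal rate is $mq/(q+1)$, which is unbounded in $m$. No well-defined Runge--Kutta method has a better rate, even if it is allowed to expand distances.

Third, for $1<p<\infty$, both constructions follow from a dissipation inequality for a difference operator of order $q+1\in(2,3)$, Theorem~\ref{thm:diss}, which may be of independent interest.

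Our methods are in general fully implicit, and we count stages rather than the work of solving the stage equations. The lower bounds use smooth, affine, time-varying systems whose dimension and Lipschitz constant are not bounded a priori.

\emph{Organization:}
Section~\ref{sec:pre} defines the optimal error. Section~\ref{sec:meth} constructs the methods. Section~\ref{sec:opt} states their optimality and gives examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\emph{Notation:}
We write $\|\cdot\|$ for the $\ell_p$-norm on $\bR^n$ and set $q:=\min\{p,p'\}$, where $1/p+1/p'=1$. As in~\cite{KB}, $\Lip(f)$ and $\osLip(f)$ are the Lipschitz and one-sided Lipschitz constants of $f(t,\cdot)$, uniformly in $t$. We write $a^{\langle r\rangle}:=\mathrm{sign}(a)|a|^r$, applied entrywise to vectors. For a subspace $W$, let $|x|_W:=\min_{w\in W}\|x-w\|$. For a sequence $(y_j)_{j\in\bZ}$, let $\nabla y_j:=y_j-y_{j-1}$ and $\Delta y_j:=y_{j+1}-2y_j+y_{j-1}$. The sequence has \emph{bounded variation} if $\nabla y$ is summable, and its limits are then denoted by $y_{\pm\infty}$. The letters $C$ and $\kappa$ denote positive constants that depend only on $p$ and $m$ and may change from line to line.

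\section{Problem Setup}\label{sec:pre}

For $\lambda\ge0$, let $\cF_p(\lambda)$ be the class of systems
\begin{align}\label{eq:sys}
 \dot x(t)=f(t,x(t)),
\end{align}
in any dimension $n$, such that $f:\bR\times\bR^n\to\bR^n$ is continuous and $\osLip(f)\le-\lambda$. These systems are weakly infinitesimally contracting for $\lambda=0$ and strongly so for $\lambda>0$. We use two standard facts~\cite[Lemmas 4 and 22]{DJPB}. The one-sided Lipschitz constant of an affine map is the log norm of its linear part. Moreover, every $f\in\cF_p(\lambda)$ satisfies
\begin{align}\label{eq:acc}
 \|x-x'-\tau(f(t,x)-f(t,x'))\|\ge(1+\tau\lambda)\|x-x'\|,\qquad \tau>0.
\end{align}

An $s$-stage Runge--Kutta method $(A,b,c)\in\bR^{s\times s}\times\bR^s\times\bR^s$ with step size $h>0$ produces the dynamics
\begin{subequations}\label{eq:rk}
\begin{align}
 y_i&=x_k+h\sum_{j=1}^sa_{i,j}f(t_k+hc_j,y_j),\qquad i=1,\dots,s,\label{eq:stage}\\
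 x_{k+1}&=x_k+h\sum_{j=1}^sb_jf(t_k+hc_j,y_j),
\end{align}
\end{subequations}
where $t_k=t_0+kh$. As in~\cite{KB}, no relation between $A$ and $c$ is imposed. The dynamics is \emph{well-defined} if~\eqref{eq:stage} has exactly one solution for each $(t_k,x_k)$, and we then write $x_{k+1}=g(t_k,x_k)$. Since~\eqref{eq:rk} commutes with linear changes of coordinates, all results below also hold for weighted $\ell_p$-norms.

\begin{defn}\textbf{\textup{(Worst-Case and Optimal Errors)}}
Fix $p$, $\lambda$, an integer $m\ge3$, and $h=1$. Consider a method that is well-defined for every $f\in\cF_p(\lambda)$.
\begin{enumerate}
\item Its \emph{worst-case error} $\err$ is the supremum of $\|g(0,x(0))-x(1)\|$ over all $f\in\cF_p(\lambda)$ and all solutions $x\in C^m([0,1])$ of~\eqref{eq:sys} with $\|x^{(i)}(t)\|\le1$ for $1\le i\le m$ and $t\in[0,1]$.
\item It is \emph{contractivity-preserving} if $\Lip(g)\le1$ for every $f\in\cF_p(\lambda)$.
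\end{enumerate}
The \emph{optimal error} $E_p(s,\lambda)$ is the infimum of $\err$ over all contractivity-preserving methods with at most $s$ stages.
\end{defn}

A succession of Runge--Kutta steps, with any prescribed step sizes and tableaux, is itself a Runge--Kutta method. Hence $s$ is the total number of stages spent on $[0,1]$, and the definition includes the usual refinement by small steps. The coefficients may depend on $p$, $m$, $s$, and $\lambda$, but not on $f$ or $n$.

\section{Contractivity-Preserving Methods}\label{sec:meth}

\subsection{A Dissipative Difference Operator}

We first choose a discrete time derivative $D$. For $p\in\{1,\infty\}$, let $D:=\nabla$. For $1<p<\infty$, $p\neq2$, we have $1<q<2$. Given parameters $R\ge2$ and $\gamma>0$, let $\omega(t):=\max\{0,1-t^{q-2}\}$ for $t>0$, and
\begin{align*}
 w_l:=(l+\tfrac12)^{-2-q}\,\omega\Bigl(\frac{l+1/2}{R}\Bigr),\qquad
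 \nu_i:=i\sum_{l\ge i}w_l,\qquad l,i\ge1.
\end{align*}
Then $\nu_i=O(i^{-q})$ and $\nu_{i+1}-\nu_i=O(i^{-1-q})$. Define
\begin{align}\label{eq:D}
 (Sy)_j:=\sum_{i\ge1}\nu_i(\Delta y_{j+i}-2\Delta y_j+\Delta y_{j-i}),\qquad
 (Dy)_j:=\frac{y_{j+1}-y_{j-1}}2+\gamma(Sy)_j.
\end{align}
The operator $S$ is a discrete counterpart of $(-d^2/dt^2)^{(q+1)/2}$. We measure its dissipation by
\[
 \Psi_p(a,b):=|a-b|^3(|a|+|b|)^{p-3},\qquad \Psi_p(0,0):=0.
\]

\begin{thm}\label{thm:diss}\textbf{\textup{(Dissipation Inequality)}}
Let $1<p<\infty$, $p\ne2$. There exist $R$ and $\gamma$, depending only on $p$, such that every real sequence $y$ of bounded variation satisfies
\begin{align}\label{eq:diss}
 \frac{|y_\infty|^p-|y_{-\infty}|^p}{p}+\sum_j\Psi_p(y_{j-1},y_j)\le\sum_jy_j^{\langle p-1\rangle}(Dy)_j.
\end{align}
\end{thm}
\begin{pf}
See Appendix~\ref{app:diss}.\qed
\end{pf}

We fix such $R$ and $\gamma$. For every $p\ne2$, the operator $D$ has the form
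\begin{align}\label{eq:conv}
 (Dy)_j=\sum_id_i\nabla y_{j-i},\qquad \sum_id_i=1,\qquad\sum_i|i|\,|d_i|<\infty.
\end{align}
Indeed, in the case~\eqref{eq:D} and for large $|i|$, the coefficient $d_i$ is $\gamma$ times a difference of consecutive terms of $\nu$. The symbol of~\eqref{eq:D} has real part $\gamma(2-2\cos\xi)\sum_i\nu_i(2-2\cos i\xi)$, which is positive for $\xi\notin2\pi\bZ$. Hence the Fourier series of $d$ has no zeros. By Wiener's lemma, $d$ has a summable convolution inverse $\tilde d$. The sequence $G_i:=\sum_{l\le i}\tilde d_l$ is bounded, with limits $0$ and $1$. For summable $u$, the problem $Dy=u$, $y_{-\infty}=x$ therefore has exactly one solution of bounded variation:
\begin{align}\label{eq:green}
 y_i=x+\sum_jG_{i-j}u_j,\qquad y_\infty=x+\sum_ju_j.
\end{align}

\subsection{Well-Definedness, Contractivity, and Accuracy}

The operator $D$ lives on $\bZ$, so we stretch one time step over the whole line. Fix $\theta\in C^\infty(\bR)$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta'>0$ on $(0,1)$. With $N:=s+1$, let
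\[
 c_j:=\theta(j/N),\qquad \beta_j:=\frac{\theta'(j/N)}{\sum_l\theta'(l/N)},\qquad j\in\bZ.
\]
The weights $\beta_j$ sum to one and vanish unless $1\le j\le s$. The \emph{defect} of a curve $\xi\in C^3([0,1])$ is the sequence
\[
 (\cR\xi)_j:=(D\bar\xi)_j-\beta_j\xi'(c_j),\qquad\text{where }\bar\xi_j:=\xi(c_j).
\]
For $s\ge m$, let $P_y$ be the polynomial of degree less than $m$ with $P_y(c_j)=y_j$ at the $m$ indices $j=\lfloor lN/(m+1)\rfloor$, $l=1,\dots,m$. For $\iota\in\{0,1\}$, one step from $(t,x)$ is defined by
\begin{align}\label{eq:scheme}
 (Dy)_j=h\beta_jf(t+hc_j,y_j)+\iota(\cR P_y)_j,\qquad y_{-\infty}=x,\qquad g(t,x):=y_\infty,
\end{align}
where $y$ has bounded variation. We call this the \emph{basic method} if $\iota=0$ and the \emph{corrected method} if $\iota=1$. By~\eqref{eq:green}, the basic method is~\eqref{eq:rk} with
\[
 a_{i,j}=G_{i-j}\beta_j,\qquad b_j=\beta_j.
\]

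\begin{thm}\label{thm:meth}\textbf{\textup{(Contractivity Preservation with respect to $\ell_p$-Norms)}}
Let $p\in[1,\infty]$, $p\ne2$, and $m\ge3$. There exist $\kappa,C,s_0>0$, depending only on $p$ and $m$, with the following property. Let $\iota=0$ and $s\ge1$, or let $\iota=1$ and $s\ge s_0$. Then~\eqref{eq:scheme} is an $s$-stage Runge--Kutta method, and for all $\lambda\ge0$, $f\in\cF_p(\lambda)$, and $h>0$:
\begin{enumerate}
\item the dynamics is well-defined;
\item $\Lip(g)\le1-\kappa\min\{1,h\lambda\}+\iota Cs^{-q}$;
\item every solution $x\in C^m([t,t+h])$ of~\eqref{eq:sys}, with $M_i:=\max_{[t,t+h]}\|x^{(i)}\|$, satisfies
\[
 \|g(t,x(t))-x(t+h)\|\le
 \begin{cases}
 Cs^{-q}\max_{1\le i\le3}h^iM_i,&\iota=0,\\
 Cs^{-q}h^mM_m,&\iota=1.
 \end{cases}
\]
\end{enumerate}
\end{thm}
\begin{pf}
See Appendix~\ref{app:meth}.\qed
\end{pf}

The basic method needs no knowledge of $\lambda$ and preserves strong contractivity at every step size. The corrected method is exact on polynomial solutions of degree less than $m$, at the price of the term $Cs^{-q}$ in its Lipschitz constant. A positive contractivity rate can absorb this term.

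\begin{cor}\label{cor:unif}\textbf{\textup{(High Accuracy for All Time)}}
Let $p$, $m$, and $\kappa$ be as in Theorem~\ref{thm:meth}. There is $C_1\ge1$, depending only on $p$ and $m$, such that the following holds if $f\in\cF_p(\lambda)$ and $0<h\lambda\le1$. The corrected method with $s=\lceil C_1(h\lambda)^{-1/q}\rceil$ stages is strongly contracting with factor $\rho=1-\kappa h\lambda/2$, and every $C^m$ solution of~\eqref{eq:sys} satisfies
\[
 \|x_k-x(t_k)\|\le\rho^k\|x_0-x(t_0)\|+h^m\sup_{t\ge t_0}\|x^{(m)}(t)\|,\qquad k\ge0.
\]
\end{cor}
\begin{pf}
Choose $C_1\ge s_0$ so large that $Cs^{-q}\le\kappa h\lambda/2=1-\rho$. Then $\Lip(g)\le\rho$, and each step adds an error of at most $(1-\rho)h^m\sup\|x^{(m)}\|$. Sum the geometric series.\qed
\end{pf}

\section{Optimal Accuracy}\label{sec:opt}

\subsection{Matching Upper and Lower Bounds}

\begin{thm}\label{thm:main}\textbf{\textup{(Optimal Error in $\ell_p$-Norms)}}
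Let $p\in[1,\infty]$, $p\ne2$, and $m\ge3$, and recall $\mathcal E$ from~\eqref{eq:law}. There exist $\kappa,C>0$, depending only on $p$ and $m$, such that for all $s\ge1$ and $\lambda\in[0,1]$:
\begin{enumerate}
\item\label{M1} some method with at most $s$ stages is well-defined on $\cF_p(\lambda)$, has $\Lip(g)\le e^{-\kappa\lambda}$ there, and satisfies $\err\le C\mathcal E(s,\lambda)$;
\item\label{M2} every contractivity-preserving method with at most $s$ stages satisfies $\err\ge\kappa\mathcal E(s,\lambda)$;
\item\label{M3} every method with at most $s$ stages that is well-defined on $\cF_p(\lambda)$ satisfies $\err\ge\kappa s^{-mq/(q+1)}$.
\end{enumerate}
In particular, $\kappa\mathcal E(s,\lambda)\le E_p(s,\lambda)\le C\mathcal E(s,\lambda)$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:main}.\qed
\end{pf}

The lower bounds use a curve with bounded derivatives whose norm is constant near every node $c_i$ but grows between the nodes. A method cannot distinguish such a curve from the difference of two solutions of a contracting system. The possible growth is governed by the roughness of the norm, and for $p<2$ it is of order $s^{-p}$. For $p>2$, we use the fact that Runge--Kutta methods preserve invariant subspaces. This lets us work in a quotient of $\ell_p$, whose norm can be as rough as that of a subspace of $\ell_{p'}$.

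\begin{rem}\label{rem:all}\textbf{\textup{(Beyond Runge--Kutta Methods)}}
For $1\le p<2$, the bounds in~\ref{M2} and~\ref{M3} hold for every deterministic integrator whose output depends only on the initial state and on the maps $f(c_i,\cdot)$ at $s$ prescribed times. This is shown at the end of Appendix~\ref{app:low}.
\end{rem}

\subsection{Examples}

The following table lists the order of $E_p(s,\lambda)$ as $s\to\infty$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $p=1,\ \infty$ & $p=4/3,\ 4$ & $p=3/2,\ 3$\\
\hline
$\lambda=0$ & $s^{-1}$ & $s^{-4/3}$ & $s^{-3/2}$\\
fixed $\lambda\in(0,1]$ & $s^{-m/2}$ & $s^{-4m/7}$ & $s^{-3m/5}$\\
\hline
\end{tabular}
\end{center}
Taking $s$ implicit Euler steps gives an error of order $1/s$. This rate is therefore optimal only for weakly contracting systems in the $\ell_1$- and $\ell_\infty$-norms.

For $p=2$, repeated steps of a Radau~IIA method give $E_2(s,\lambda)=O(s^{1-m})$; see~\cite[Section IV.15]{HW}. As $p\to2$, the exponents in Theorem~\ref{thm:main} tend to $2$ and $2m/3$. For $m\ge4$, both are smaller than $m-1$, so the optimal exponent jumps at the Euclidean norm.

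\section{Conclusion}\label{sec:con}

We have determined, up to constants, the best stiffness-independent accuracy of contractivity-preserving Runge--Kutta dynamics in every non-Euclidean $\ell_p$-norm, for solutions with at least three bounded derivatives. Weak contractivity limits the convergence rate to $\min\{p,p'\}$, whereas strong contractivity allows rates that grow with the smoothness of the solution. We have not optimized the constants or studied efficient solvers for the stage equations. We also leave open whether, for $2<p<\infty$, contractivity-preserving integrators outside the Runge--Kutta class can converge faster.

\appendix

\section{Proofs of Results in Section~\ref{sec:meth}}

\subsection{Proof of Theorem~\ref{thm:diss}}\label{app:diss}

(Step 1: An integral identity.)
For $t>0$, let
\[
 \Phi(t):=(1+t)^q+|1-t|^q-2-q(q-1)t^2,\qquad Q(t):=t^{-2-q}\Phi(t).
\]
Then $\Phi(t)=O(t^4)$ at zero, $\Phi'$ is locally absolutely continuous, and
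\[
 \Phi''(t)=q(q-1)\bigl[(1+t)^{q-2}+|1-t|^{q-2}-2\bigr].
\]
This is positive on $(0,1)$ by convexity, and on $(1,\infty)$ it decreases from $+\infty$ to a negative limit. Hence there is $t_*>1$ such that $Q>0$ on $(0,t_*)$ and $Q<0$ on $(t_*,\infty)$. The function $Q$ is integrable. It has bounded variation, because $Q'=O(t^{1-q})$ at zero and $Q'=O(t^{-1-q})$ at infinity. Integrating by parts twice and substituting $t=1/u$ gives
\begin{align}
 \int_0^\infty Q\,dt&=\frac1{q(q+1)}\int_0^\infty t^{-q}\Phi''(t)\,dt
 =\frac{q-1}{q+1}\int_0^\infty\bigl[(1+u)^{q-2}+|1-u|^{q-2}-2u^{q-2}\bigr]du\nonumber\\
 &=\frac1{q+1}\lim_{U\to\infty}\bigl[(U+1)^{q-1}+(U-1)^{q-1}-2U^{q-1}\bigr]=0.\label{eq:zero}
\end{align}

(Step 2: An inequality for affine functions.)
For $z\in\bR$, $\phi(t):=|t-z|^q$, and $r=l+\frac12$, let
\[
 F_l(z):=\phi(r)+\phi(-r)-\phi(\tfrac12)-\phi(-\tfrac12)-(r^2-\tfrac14)\bigl(\phi'(\tfrac12)-\phi'(-\tfrac12)\bigr).
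\]
We claim that, for a sufficiently large $R$ depending only on $q$,
\begin{align}\label{eq:edge}
 \Sigma(z):=\sum_{l\ge1}w_lF_l(z)\le-\kappa(1+|z|)^{q-3}.
\end{align}
The series converges locally uniformly, so $\Sigma$ is continuous. It is even, and only terms with $r>R$ contribute. Take $R\ge t_*$.

If $0\le z\le\frac12$, then $\phi'(\frac12)-\phi'(-\frac12)\ge1$. Thus $F_l(z)\le2(r+\frac12)^q-r^2+\frac14$, which is negative for $r>R$ when $R$ is large.

If $z\ge\frac12$, then $\phi''$ is convex on $(-\frac12,\frac12)$. Jensen's inequality gives $\phi'(\frac12)-\phi'(-\frac12)\ge\phi''(0)$ and $\phi(\frac12)+\phi(-\frac12)\ge2\phi(0)+\frac14\phi''(0)$. Hence $F_l(z)\le z^q\Phi(r/z)$, and
\[
 \Sigma(z)\le z^{-2}\sum_{r=1/2,\,3/2,\dots}Q(r/z)\,\omega(r/R).
\]
For $z\le R/t_*$, every nonzero term is negative. Let $z\ge R/t_*$. The sum differs from the integral over $r>0$ by at most the total variation of the summand, which is bounded by a constant $C_2$ independent of $z$ and $R$. By~\eqref{eq:zero}, the integral equals
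\[
 z\int_0^\infty Q(t)\bigl[\omega(tz/R)-\omega(t_*z/R)\bigr]dt.
\]
This integrand is nonpositive, since $\omega$ is nondecreasing. For $t>t_*$, the bracket equals $(z/R)^{q-2}(t_*^{q-2}-t^{q-2})$. Consequently,
\[
 \Sigma(z)\le-\kappa_2R^{2-q}z^{q-3}+C_2z^{-2},
\]
where $\kappa_2>0$ is independent of $z$ and $R$. Since $z\ge1$ and $q>1$, this is at most $-z^{q-3}$ when $R$ is large. Together with $\Sigma<0$ on $[0,R/t_*]$, this proves~\eqref{eq:edge}.

(Step 3: Summation.)
Let $y$ be a real sequence with finitely supported $\nabla y$, and let $v:=y^{\langle q-1\rangle}$. Let $L_j$ be the affine function that interpolates $y$ at $j$ and $j+1$, and set
\begin{align*}
 F_{j,l}:={}&|L_j(j+1+l)|^q+|L_j(j-l)|^q-|y_j|^q-|y_{j+1}|^q\\
 &-q\,l(l+1)(v_{j+1}-v_j)(y_{j+1}-y_j).
\end{align*}
This vanishes if $y_j=y_{j+1}$. Otherwise it equals $|y_{j+1}-y_j|^qF_l(z)$ with $z=(y_j+y_{j+1})/(2y_j-2y_{j+1})$. Thus~\eqref{eq:edge} gives
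\begin{align}\label{eq:edge2}
 \sum_lw_lF_{j,l}\le-\kappa\Psi_q(y_j,y_{j+1}).
\end{align}
On the other hand, convexity gives $|L_j(i)|^q\ge|y_i|^q+qv_i(L_j(i)-y_i)$, and induction on $l$ gives
\[
 y_j-L_{j+l}(j)=\sum_{i=1}^li\,\Delta y_{j+i},\qquad y_j-L_{j-l-1}(j)=\sum_{i=1}^li\,\Delta y_{j-i}.
\]
Fix $l$ and sum over $j$. The terms $|y_{j+1+l}|^q+|y_{j-l}|^q-|y_j|^q-|y_{j+1}|^q$ sum to zero. Summing the last term of $F_{j,l}$ by parts and using $l(l+1)=2\sum_{i=1}^li$, we obtain
\[
 \sum_jF_{j,l}\ge-q\sum_jv_j\sum_{i=1}^li\,(\Delta y_{j+i}-2\Delta y_j+\Delta y_{j-i}).
\]
Multiply by $w_l$ and sum over $l$; the series converge absolutely because $\sum_l l^2w_l<\infty$. With~\eqref{eq:edge2}, this yields
\begin{align}\label{eq:S}
 \sum_jy_j^{\langle q-1\rangle}(Sy)_j\ge\kappa\sum_j\Psi_q(y_{j-1},y_j).
\end{align}

(Step 4: Duality and the central difference.)
Inequality~\eqref{eq:S} also holds with $p$ in place of $q$. Only $p>2$ needs an argument. On sequences with finitely supported differences, the form
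\[
 \sum_jv_j(Sy)_j=-\sum_{i\ge1}\nu_i\sum_j\nabla v_j(\nabla y_{j+i}-2\nabla y_j+\nabla y_{j-i})
\]
is symmetric in $v$ and $y$. Apply~\eqref{eq:S} to $v:=y^{\langle p-1\rangle}$, for which $v^{\langle q-1\rangle}=y$. The bound $|a^{\langle p-1\rangle}-b^{\langle p-1\rangle}|\ge\kappa|a-b|(|a|+|b|)^{p-2}$ gives $\Psi_q(v_{j-1},v_j)\ge\kappa\Psi_p(y_{j-1},y_j)$, as required.

Next, for all real $a$ and $b$,
\[
 \Bigl|\tfrac12(a^{\langle p-1\rangle}+b^{\langle p-1\rangle})(b-a)-\tfrac1p(|b|^p-|a|^p)\Bigr|\le C\Psi_p(a,b).
\]
For $|a-b|\le(|a|+|b|)/2$ this is the error bound for the trapezoidal rule, and otherwise it follows from homogeneity. Summing it shows that
\[
 \sum_jy_j^{\langle p-1\rangle}\frac{y_{j+1}-y_{j-1}}2\ge\frac{|y_\infty|^p-|y_{-\infty}|^p}p-C\sum_j\Psi_p(y_{j-1},y_j).
\]
Choosing $\gamma$ with $\gamma\kappa\ge C+1$ proves~\eqref{eq:diss} when $\nabla y$ is finitely supported. The general case follows by truncating $\nabla y$ and using~\eqref{eq:conv} and Fatou's lemma.\qed

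\subsection{A Stability Estimate}

\begin{lem}\label{lem:stab}
Let $p\in[1,\infty]$, $p\ne2$. Let $y$ be a sequence in $\bR^n$ of bounded variation with $Dy=u+r$, where $u$ is finitely supported. Assume that there are $\lambda_j\ge0$ such that $\|y_j-\tau u_j\|\ge(1+\tau\lambda_j)\|y_j\|$ for all $j$ and all $\tau>0$. Set $X:=\|y_{-\infty}\|$, $\varrho:=\sum_j\|r_j\|$, and $\bar\lambda:=\min\{1,\sum_j\lambda_j\}$. Then
\[
 Y:=\sup_j\|y_j\|\le C(X+\varrho),\qquad\|y_\infty\|\le(1-\kappa\bar\lambda)X+C\varrho.
\]
\end{lem}
\begin{pf}
For $p\in\{1,\infty\}$, taking $\tau=1$ gives $(1+\lambda_j)\|y_j\|\le\|y_{j-1}\|+\|r_j\|$, and both claims follow.

Let $1<p<\infty$. Letting $\tau\to0$ gives $u_j^\top y_j^{\langle p-1\rangle}\le-\lambda_j\|y_j\|^p$. Let $\cD$ be the sum of $\Psi_p$ over all consecutive pairs of terms in all coordinates of $y$. Summing~\eqref{eq:diss} over the coordinates and using H\"older's inequality gives
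\begin{align}\label{eq:en}
 \|y_\infty\|^p+p\cD+p\sum_j\lambda_j\|y_j\|^p\le X^p+pY^{p-1}\varrho.
\end{align}

Let $Z:=\sup_j\|\nabla y_j\|$, fix $l\in\bZ$, and consider the stopped sequence $\tilde y_j:=y_{\min\{j,l\}}$. By~\eqref{eq:conv},
\[
 \sum_j\bigl\|(D\tilde y)_j-\mathbf 1_{j\le l}(Dy)_j\bigr\|\le Z\sum_i|i|\,|d_i|.
\]
The same bound holds for $y_{\max\{j,l\}}$ with the indicator $\mathbf 1_{j>l}$. Applying~\eqref{eq:diss} to these two sequences gives
\begin{align}\label{eq:trunc}
 \max\bigl\{\|y_l\|^p-X^p,\ \|y_\infty\|^p-\|y_l\|^p\bigr\}\le pY^{p-1}(\varrho+CZ).
\end{align}
For $0<\varepsilon\le1$, distinguishing whether $|a-b|\le\varepsilon(|a|+|b|)$ shows that $|a-b|^p\le\varepsilon^p(|a|+|b|)^p+\varepsilon^{-3}\Psi_p(a,b)$. Hence
\begin{align}\label{eq:grad}
 Z\le2\varepsilon Y+\varepsilon^{-3}\cD^{1/p}.
\end{align}
Insert~\eqref{eq:grad}, with a small fixed $\varepsilon$, into~\eqref{eq:trunc} and take the supremum over $l$. Young's inequality gives $Y^p\le C(X^p+\varrho^p+\cD)$. Bounding $\cD$ by~\eqref{eq:en} and using Young's inequality again proves the first claim.

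For the second claim, let $\delta>0$ be a small constant chosen below. If $\varrho\ge\delta X$, the claim follows from the first one. If $\|y_\infty\|\le(1-\delta)X$, it holds with $\kappa\le\delta$. In the remaining case, normalize $X=1$. Then $Y\le C$, and~\eqref{eq:en} gives $\cD\le C\delta$. Choosing first $\varepsilon$ and then $\delta$ small, we obtain from~\eqref{eq:trunc} and~\eqref{eq:grad} that $\|y_l\|^p\ge1/2$ for every $l$. Now~\eqref{eq:en} gives $\|y_\infty\|^p\le1-p\bar\lambda/2+C\varrho$. The inequality $t^{1/p}\le1+(t-1)/p$ completes the proof.\qed
\end{pf}

\subsection{Proof of Theorem~\ref{thm:meth}}\label{app:meth}

(Defect bounds.)
We first show that
\begin{align}\label{eq:defect}
 \sum_j\|(\cR\xi)_j\|\le Cs^{-q}\max_{1\le i\le3}\ \max_{[0,1]}\|\xi^{(i)}\|.
\end{align}
Normalize the maximum to one. The first three derivatives of $\xi\circ\theta$ are bounded by $C$ and supported in $[0,1]$. The error bound for the trapezoidal rule gives $\sum_j|\beta_j-\theta'(j/N)/N|\le CN^{-2}$. By Taylor's theorem, the backward and central differences of $\bar\xi$ therefore differ from $\beta_j\xi'(c_j)$ by at most $CN^{-1}$ and $CN^{-2}$, respectively, after summation over $j$. This settles $q=1$. For $q>1$, we also have $\sum_j\|\Delta\bar\xi_j\|\le CN^{-1}$ and $\sum_j\|\nabla\Delta\bar\xi_j\|\le CN^{-2}$. Hence
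\[
 \sum_j\|(S\bar\xi)_j\|\le\frac CN\sum_{i\ge1}i^{-q}\min\{1,i/N\}\le CN^{-q},
\]
which proves~\eqref{eq:defect}.

The interpolation nodes of $P_y$ converge to distinct points as $s\to\infty$. For $s\ge s_0$, the coefficients of $P_y$ are thus bounded by $C\sup_j\|y_j\|$. It follows from~\eqref{eq:defect} that
\begin{align}\label{eq:corr}
 \sum_j\|(\cR P_y)_j\|\le Cs^{-q}\sup_j\|y_j\|,\qquad
 \sum_j\|(\cR(\xi-P_{\bar\xi}))_j\|\le Cs^{-q}\max_{[0,1]}\|\xi^{(m)}\|.
\end{align}
For the second bound, subtract from $\xi$ its Taylor polynomial of degree $m-1$, which leaves $\xi-P_{\bar\xi}$ unchanged.

(Runge--Kutta form.)
Replace $hf(t+hc_j,y_j)$ in~\eqref{eq:scheme} by given vectors $v_1,\dots,v_s$. By~\eqref{eq:green}, the equation becomes
\[
 y_i=x+\sum_jG_{i-j}\bigl(\beta_jv_j+\iota(\cR P_y)_j\bigr).
\]
For large $s_0$, the right-hand side is a contraction on bounded sequences, by~\eqref{eq:corr}. Its fixed point has bounded variation, depends linearly on $(x,v)$ with scalar coefficients, and is identically $x$ when $v=0$. Thus $y_i=x+\sum_ja_{i,j}v_j$ and $y_\infty=x+\sum_jb_jv_j$ for suitable $A$ and $b$. In particular, solutions of~\eqref{eq:scheme} correspond bijectively to solutions of~\eqref{eq:stage}.

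(Comparison estimate.)
Let $y$ solve~\eqref{eq:scheme}. Let $y'$ have bounded variation and solve~\eqref{eq:scheme} with initial value $x'$ and an additional summable term $r'$ on the right-hand side. Put $\varrho':=\sum_j\|r'_j\|$. By~\eqref{eq:acc}, Lemma~\ref{lem:stab} applies to $y-y'$ with $\lambda_j=h\lambda\beta_j$ and $\varrho\le\iota Cs^{-q}Y+\varrho'$. For large $s_0$, the term containing $Y$ can be absorbed, so
\begin{align}
 \sup_j\|y_j-y_j'\|&\le C(\|x-x'\|+\varrho'),\label{eq:c1}\\
 \|y_\infty-y_\infty'\|&\le(1-\kappa\min\{1,h\lambda\}+\iota Cs^{-q})\|x-x'\|+C\varrho'.\label{eq:c2}
\end{align}

(Proof of (i).)
Uniqueness follows from~\eqref{eq:c1}. For existence, multiply the right-hand side of~\eqref{eq:stage} by $\vartheta\in[0,1]$. This replaces $(x,f)$ by $(\vartheta x,\vartheta f)$, where $\vartheta f\in\cF_p(0)$. Estimate~\eqref{eq:c1} with $y'=0$ and $r_j'=-\vartheta h\beta_jf(t+hc_j,0)$ bounds all solutions uniformly in $\vartheta$. By Schaefer's fixed point theorem, a continuous map $T$ on a finite-dimensional space has a fixed point if the solutions of $y=\vartheta T(y)$, $\vartheta\in[0,1]$, form a bounded set. Hence~\eqref{eq:stage} has a solution.

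(Proof of (ii) and (iii).)
Statement (ii) is~\eqref{eq:c2} with $r'=0$. For (iii), take $\xi(u):=x(t+hu)$ and $y':=\bar\xi$. Then $y'_{-\infty}=x(t)$, $y_\infty'=x(t+h)$, and $r'=\cR(\xi-\iota P_{\bar\xi})$. Apply~\eqref{eq:c2} with~\eqref{eq:defect} or~\eqref{eq:corr}.\qed

\section{Proofs of Results in Section~\ref{sec:opt}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}\ref{M1}}

With $C_1$ from Corollary~\ref{cor:unif}, let
\[
 K:=\Bigl\lfloor\bigl(\lambda s^q(2C_1)^{-q}\bigr)^{1/(q+1)}\Bigr\rfloor.
\]
If $K=0$, then $\lambda s^q\le C$, and one step of the basic method suffices by Theorem~\ref{thm:meth}. Otherwise, take $K$ steps of the method in Corollary~\ref{cor:unif} with $h=1/K$. They use at most $2C_1K(K/\lambda)^{1/q}\le s$ stages. Their composition has Lipschitz constant at most $(1-\kappa\lambda/(2K))^K\le e^{-\kappa\lambda/2}$. By Theorem~\ref{thm:meth}(iii), each step adds an error of at most $C(\lambda/K)K^{-m}$. Since $\lambda s^q\ge1$, we obtain
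\[
 \err\le C\lambda K^{-m}\le C\lambda(\lambda s^q)^{-m/(q+1)}\le C\mathcal E(s,\lambda).\qquad\qed
\]

\subsection{Planar Subspaces and Quotients}

\begin{lem}\label{lem:plane}
Let $p\in[1,\infty]$, $p\ne2$. There is $\varepsilon_0>0$, depending only on $p$, with the following property. Let $\psi$ be smooth and $\pi$-periodic with $\psi(0)=0$, and suppose that, for some $k\ge1$,
\begin{align}\label{eq:psi}
 |\psi'|,\ |\psi''|\le\varepsilon_0k^{1-q},\qquad|\psi'''|\le\varepsilon_0k^{2-q}.
\end{align}
Then $\sN(r\cos u,r\sin u):=re^{\psi(u)}$, $r\ge0$, is a norm on $\bR^2$. For every $\delta\in(0,1)$, there exist $n$, a subspace $W\subset\bR^n$, and a linear map $T:\bR^2\to\bR^n$ such that
\[
 \|Tz\|\le C\|z\|_2,\qquad\bigl||Tz|_W-\sN(z)\bigr|\le\delta\|z\|_2,\qquad z\in\bR^2.
\]
For $p<2$, one can take $W=\{0\}$.
\end{lem}
\begin{pf}
(Step 1: Integral representation.)
We find a positive continuous $\pi$-periodic function $\rho$ such that
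\begin{align}\label{eq:levy}
 e^{q\psi(u)}=\int_0^\pi|\sin(u-a)|^q\rho(a)\,da.
\end{align}
The operator $\partial^2+q^2$ is injective on $\pi$-periodic distributions, since $1\le q<2$. It therefore suffices to verify~\eqref{eq:levy} after applying this operator. The function $V:=(\partial^2+q^2)e^{q\psi}$ satisfies
\begin{align}\label{eq:V}
 |V-q^2|\le C\varepsilon_0k^{1-q},\qquad|V(a)-V(a+t)|\le C\varepsilon_0k^{1-q}\min\{1,k|t|\}.
\end{align}
For $q=1$, the distribution $(\partial^2+1)|\sin|$ is twice the periodic Dirac mass, so $\rho=V/2$ works.

For $q>1$, we have $(\partial^2+q^2)|\sin|^q=q(q-1)|\sin|^{q-2}$, and we must invert convolution with $|\sin|^{q-2}$. For $\alpha>-1$ and $j\ge0$, let $I_j(\alpha):=\int_0^\pi\sin^\alpha t\cos2jt\,dt$. Integrating the derivative of $\sin^{\alpha+1}t\cos((2j+1)t)$ gives
\[
 (2j+2+\alpha)I_{j+1}(\alpha)=(2j-\alpha)I_j(\alpha).
\]
The integral defining $I_j-I_0$ is analytic for $\mathrm{Re}\,\alpha>-3$, and $I_0(\alpha)=\sqrt\pi\,\Gamma(\frac{\alpha+1}2)/\Gamma(\frac\alpha2+1)$. The recurrence thus continues analytically to $\alpha=-q$, where $I_0(-q)<0$. The ratios $I_{j+1}/I_j$ at $\alpha=q-2$ and at $\alpha=-q$ are reciprocal. Hence $I_j(q-2)I_j(-q)$ is a negative number independent of $j$. Comparing Fourier coefficients, we see that~\eqref{eq:levy} holds with $\rho$ equal to a positive multiple of
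\[
 |I_0(-q)|\,V(a)+\int_{-\pi/2}^{\pi/2}\frac{V(a)-V(a+t)}{|\sin t|^q}\,dt,
\]
because this operator has the multipliers $-I_j(-q)$. By~\eqref{eq:V}, the integral is at most $C\varepsilon_0$ in absolute value, uniformly in $k$. Thus $\rho>0$ when $\varepsilon_0$ is small.

Equation~\eqref{eq:levy} says that $\sN(z)^q=\int_0^\pi|z_2\cos a-z_1\sin a|^q\rho(a)\,da$. Hence $\sN$ is a norm. Riemann sums approximate it uniformly on the unit circle by norms $\|Bz\|_q$ with $B\in\bR^{n\times2}$. For $p<2$, take $T=B$ and $W=\{0\}$.

(Step 2: The dual norm.)
Write the dual norm of $\sN$ in polar coordinates as $re^{\psi_*(\varphi)}$. The gradient of $\sN$ at angle $u$ has dual norm one. Computing its angle and length gives
\[
 \varphi=u+\arctan\psi'(u),\qquad\psi_*(\varphi)=-\psi(u)-\tfrac12\log(1+\psi'(u)^2).
\]
For small $\varepsilon_0$, we have $\frac12\le d\varphi/du\le2$, and differentiation gives $\psi_*'(\varphi)=-\psi'(u)$. Two further differentiations show that $\psi_*$ satisfies~\eqref{eq:psi} with $C\varepsilon_0$ in place of $\varepsilon_0$. After decreasing $\varepsilon_0$, Step~1 applies to $\psi_*-\psi_*(0)$. So the dual norm is also a uniform limit of norms $\|Bz\|_q$.

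For $p>2$, the dual of the norm $\|Bz\|_q$ is $z\mapsto\min\{\|x\|:B^\top x=z\}$, and these norms converge to $\sN$. Take $W=\ker B^\top$, and let the columns of $T$ be minimum-norm preimages under $B^\top$ of the two coordinate vectors.\qed
\end{pf}

\subsection{A Curve That Grows Only Between the Nodes}

\begin{lem}\label{lem:curve}
Let $p\in[1,\infty]$, $p\ne2$, and $m\ge3$. There is $\kappa_0>0$, depending only on $p$ and $m$, with the following property. Given at most $s$ real nodes and $H_0\in[0,1/100]$, there exist norms $\sN_1,\dots,\sN_J$ as in Lemma~\ref{lem:plane} and a smooth curve $\xi:\bR\to\bR\times(\bR^2)^J$ such that, for the norm
\[
 \sM(z_0,z_1,\dots,z_J):=\bigl\|(|z_0|,\sN_1(z_1),\dots,\sN_J(z_J))\bigr\|,
\]
the following hold:
\begin{enumerate}
\item $\sM(\xi^{(i)}(t))\le C$ for $0\le i\le m$ and all $t$;
\item $\sM(\xi(t))$ is constant near each node;
\item $\xi(0)=(H_0^m,0,\dots,0)$ and $\sM(\xi(1))\ge(H_0^{q+1}+\kappa_0s^{-q})^{m/(q+1)}$.
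\end{enumerate}
\end{lem}
\begin{pf}
Divide $[0,1]$ into $100s$ cells of length $\tau=1/(100s)$. Call a cell \emph{free} if its interior contains no node. At most $s$ cells are not free.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac34,\infty)$. Also fix smooth $\alpha_0,\alpha_1:[0,1]\to[0,1]$ such that $\|(\alpha_0,\alpha_1)\|=1$, $\alpha_0=0$ on $[\frac13,\frac23]$, and $\alpha_1=0$ near $0$ and $1$. For $p=\infty$, use overlapping plateaus. For finite $p$, normalize two overlapping bumps built from $e^{-1/u}$, whose $p$th powers are smooth.

We build $\xi$ from left to right in blocks of cells. Between blocks it equals $(H^m,0,\dots,0)$, starting with $H=H_0$. If $H_0<\tau$, we first use $\chi$ to raise the first coordinate to $\tau^m$ inside the first free cell, and continue with $H=\tau$. This takes at most $s+1$ cells and respects (i) and (ii).

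Suppose that we have reached a grid point $\bar t\le0.88$ with $\tau\le H\le1/50$. Let $k:=\lceil H/\tau\rceil$, so that $k\tau/2\le H\le k\tau$. The next block consists of $3k$ cells, numbered $0,\dots,3k-1$, and has length at most $6H\le0.12$. Let $\mathcal I\subset\{k,\dots,2k-1\}$ index the free cells in its middle third. For a small constant $\sigma\in(0,1/200]$, define
\[
 \psi(u):=\sigma k^{-q-1}(1-\chi(u-1))\sum_{i\in\mathcal I}\chi(3ku-i),\qquad0\le u\le\pi,
\]
and extend $\psi$ periodically. Then $|\psi^{(i)}|\le C\sigma k^{i-q-1}$ for $i=1,2,3$, so~\eqref{eq:psi} holds when $\sigma$ is small. Introduce a new plane with the corresponding norm. At time $\bar t+3k\tau u$, $0\le u\le1$, let the first coordinate of $\xi$ and its component in the new plane be
\[
 H^m\alpha_0(u)e^{\psi(u)}\qquad\text{and}\qquad H^m\alpha_1(u)(\cos u,\sin u),
\]
and let all other components vanish.

On this block, $\sM(\xi)=H^me^{\psi(u)}$, which varies only on compact subsets of the interiors of free cells. This gives (ii). The function $\psi$ is constant on $[0,\frac13]$ and on $[\frac23,1]$, and $\alpha_0$ vanishes in between. Hence no derivative of $\psi$ enters the derivatives of $\xi$, and $\sM(\xi^{(i)})\le CH^m(k\tau)^{-i}\le C$ for $i\le m$. This gives (i). The curve is constant near both ends of the block, so the blocks join smoothly.

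The block multiplies $H^{q+1}$ by $\exp(\frac{q+1}m\sigma|\mathcal I|k^{-q-1})$. Since $q+1\le m$, it increases $H^{q+1}$ by an amount between $\kappa\sigma|\mathcal I|\tau^{q+1}$ and $2\sigma|\mathcal I|\tau^{q+1}$. Thus $H^{q+1}\le100^{-q-1}+2\sigma\tau^q\le50^{-q-1}$ throughout, and the construction continues until $\bar t>0.88$. We keep $\xi$ constant afterwards and for $t<0$.

The blocks cover at least $88s-(s+1)\ge86s$ cells. Their middle thirds therefore contain at least $27s$ free cells. The total increase of $H^{q+1}$ is at least $27\kappa\sigma s\tau^{q+1}$, which proves (iii).\qed
\end{pf}

\subsection{Proof of Theorem~\ref{thm:main}\ref{M2}, \ref{M3}, and Remark~\ref{rem:all}}\label{app:low}

(Step 1: Passing to $\ell_p$.)
Apply Lemma~\ref{lem:curve} to the nodes $c_i$ of the method. Fix $\varepsilon\in(0,1)$ and let $\hat\xi(t):=e^{-\varepsilon t}\xi(t)$. At each node, either $\hat\xi=\hat\xi'=0$, or $\sM(\hat\xi)$ has a negative derivative. We can thus choose $\eta>0$ such that $\sM(\hat\xi+\eta\hat\xi')<\sM(\hat\xi)$ at all nodes of the second kind.

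Apply Lemma~\ref{lem:plane} to each plane. Let $T$ be the direct sum of the resulting maps and the identity on the first coordinate, and let $W$ be the direct sum of the resulting subspaces. As $\delta\to0$, the norms $|T\,\cdot\,|_W$ converge to $\sM$. For small $\delta$, the curve $z:=T\hat\xi$ therefore satisfies
\[
 \|z(0)\|=H_0^m,\qquad|z(1)|_W\ge e^{-2\varepsilon}\sM(\xi(1)),\qquad\max_{0\le i\le m}\ \max_{[0,1]}\|z^{(i)}\|\le C,
\]
and at each node either $z=z'=0$ or $|z+\eta z'|_W<|z|_W$.

(Step 2: The system.)
At a node of the first kind, let $B:=0$. At a node of the second kind, choose a functional $\phi$ of norm one that vanishes on $W$ and satisfies $\phi(z)=|z|_W$. Choose $v\in z+\eta z'+W$ with $\|v\|\le|z|_W$, and define
\[
 Bx:=\frac1\eta\Bigl(\frac{\phi(x)}{|z|_W}\,v-x\Bigr).
\]
The operator $I+\eta B$ has norm at most one, so $B$ has nonpositive log norm. In both cases, $BW\subset W$ and $Bz-z'\in W$. Extend $B$ from the distinct nodes to a smooth function $B(t)$ by convex combinations. Its log norm remains nonpositive. Hence
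\[
 f(t,x):=B(t)x-\lambda x+e^{-\lambda t}\bigl(z'(t)-B(t)z(t)\bigr)
\]
belongs to $\cF_p(\lambda)$. It has the solution $x(t)=e^{-\lambda t}z(t)$, whose first $m$ derivatives are bounded by $C$ on $[0,1]$. Rescaling the state shows that
\begin{align}\label{eq:acc2}
 \|g(0,x(0))-x(1)\|\le C\,\err.
\end{align}

Each map $f(c_i,\cdot)$ sends $W$ into $W$. For the initial state zero, the stage equations form a uniquely solvable square linear system. Its right-hand side lies in $W^s$, and its matrix maps $W^s$ into, and hence onto, itself. All stages therefore lie in $W$, and so does $g(0,0)$. With~\eqref{eq:acc2}, this gives
\begin{align}\label{eq:key}
 C\,\err\ge|x(1)|_W-\|g(0,x(0))-g(0,0)\|.
\end{align}

(Step 3: Choice of $H_0$.)
If $\Lip(g)\le1$, or if $H_0=0$, the last norm in~\eqref{eq:key} is at most $H_0^m$. The constant $C$ does not depend on $\varepsilon$, so letting $\varepsilon\to0$ yields
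\begin{align}\label{eq:final}
 C\,\err\ge e^{-\lambda}\bigl(H_0^{q+1}+\kappa_0s^{-q}\bigr)^{m/(q+1)}-H_0^m.
\end{align}
The choice $H_0=0$ proves~\ref{M3}.

For~\ref{M2}, decrease $\kappa_0$ so that $\kappa_0\le10^{-6}$, and let $H_0^{q+1}:=\kappa_0/(4+4\lambda s^q)$. Then $H_0\le1/100$. Put $\zeta:=s^{-q}+\lambda$. Since $m\ge q+1$ and $e^\lambda\le1+2\lambda$, the right-hand side of~\eqref{eq:final} is at least
\[
 H_0^m\bigl(e^{-\lambda}(1+4\zeta)-1\bigr)\ge2e^{-1}\zeta H_0^m\ge\kappa\,\mathcal E(s,\lambda).
\]
This proves~\ref{M2}.

Finally, consider an integrator as in Remark~\ref{rem:all}. The Runge--Kutta structure entered only through the inclusion $g(0,0)\in W$. Rescale $z$ by $1/C$ before applying the integrator, so that the derivatives of $x$ are bounded by one. For $p<2$, we have $W=\{0\}$. At the nodes, $f$ then coincides with the field $B(t)x-\lambda x$, which belongs to $\cF_p(\lambda)$ and has the zero solution. Hence $\|g(0,0)\|\le\err$, and~\eqref{eq:final} follows with $2C$ in place of $C$.\qed

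\end{document}
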